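# Geometrization of Quantum Satisfiability from a Phase Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random constraint satisfaction problems are a testing ground for ideas about typical-case complexity, and quantum satisfiability (QSAT) is their basic quantum example. Its study rests on the geometrization theorem of Laumann, Moessner, Scardicchio and Sondhi: on any fixed hypergraph, independent Haar random projectors almost surely leave a satisfying space of the smallest dimension that their ranks allow. We give a simpler proof. We rotate one phase in each clause, which does not change the ensemble, and observe that each exceptional rotation gives an eigenvalue of a single matrix. The argument uses no minors and no theorem on the zero sets of polynomials. We also include short derivations of the original bounds on the SAT and UNSAT phases and of the transition for rank-one 2-QSAT.

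## I. Introduction

A quantum satisfiability problem asks whether a collection of local projectors annihilates a common nonzero state. Bravyi [1] introduced the problem as the quantum counterpart of $k$-SAT. It is efficiently solvable for $k=2$ and QMA$_1$-complete for $k\ge3$ [1, 2]. Such worst-case results say little about typical instances. To study these, Laumann, Moessner, Scardicchio and Sondhi [3] placed random projectors on a random hypergraph, and found a satisfiable (SAT) phase at low clause density and an unsatisfiable (UNSAT) phase at high density.

Their central structural result is the *geometrization theorem*. Once the hypergraph is fixed, the dimension of the satisfying space is almost surely constant, and no choice of projectors makes it smaller [3, 4]. A single well-chosen instance therefore bounds almost all others. This principle enters later work on the threshold [5], on product states [6], and on the tightness of Shearer's bound in the quantum local lemma [7].

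The proofs of geometrization known to us share one mechanism. The proof in Ref. [3] selects a minor of the Hamiltonian that is nonzero at a point of maximal rank. It regards this minor as a polynomial in the clause amplitudes and appeals to the smallness of its zero set. Bravyi, Moore and Russell [5] phrase the argument in terms of algebraic independence, and Ravelomanana [8] uses minors for the version in which one clause is added. These proofs are brief because they quote the analytic step, namely that a nonzero polynomial in many variables vanishes only on a null set. The usual proof of that step is an induction on the number of variables, with Fubini's theorem at each stage. The conclusion must then be carried over to normalized states.

In this work we replace all of this by a symmetry argument on the normalized states themselves. We use three facts: a random unit vector misses a given hyperplane, a matrix has finitely many eigenvalues, and expectation is additive. Two earlier ideas are related to ours. Moshkovitz [9] avoids induction in the Schwartz–Zippel lemma by slicing space into lines in a well-chosen direction. Rudelson and Vershynin [10] exploit rotations hidden in Haar measure to prove invertibility estimates. The fact that a matrix pencil loses rank at only finitely many points is classical. Our contribution is to find a rotation of the QSAT ensemble that produces such a pencil, with an optimal instance as its leading coefficient.

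After fixing notation in Sec. II, we prove the geometrization theorem in Sec. III A and extend it to every rank in Sec. III B. The rest of Sec. III and Sec. IV recover the phase diagram of Ref. [3]. The statements there are known, and they play no part in the proof of the theorem.

## II. Definition of the ensemble

Let $G$ be a list $I_1,\dots,I_M$ of $k$-element subsets of $N$ qubits. We allow an edge to be listed more than once. An *instance* $\phi=(\phi_1,\dots,\phi_M)$ assigns to each edge a unit vector $\phi_m$ in the $2^k$-dimensional space of its qubits. Its Hamiltonian is

$$H_\phi=\sum_{m=1}^M |\phi_m\rangle\langle\phi_m| ,$$

where each term acts as the identity outside $I_m$. The instance is SAT if the degeneracy $D(\phi)=\dim\ker H_\phi$ is positive. In a *random instance* the $\phi_m$ are independent and uniform on their unit spheres. We write

$$D_G=\min_\phi D(\phi).$$

The set $\{\phi: D(\phi)>D_G\}$ is closed, and hence measurable, because the eigenvalues of $H_\phi$ are continuous in $\phi$.

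It is convenient to collect the constraints into one linear map,

$$A_\phi v=\big(\langle\phi_1|v\rangle,\dots,\langle\phi_M|v\rangle\big).$$

The $m$th entry is a partial inner product, so it is a vector on the qubits outside $I_m$. Since $H_\phi=A_\phi^\dagger A_\phi$, we have $\ker H_\phi=\ker A_\phi$. The map $A_\phi$ also makes sense for unnormalized vectors. It is antilinear in $\phi$, and its kernel is unchanged when the $\phi_m$ are multiplied by nonzero scalars.

When discussing phases we also take $G$ to be random, including each $k$-subset independently with probability $\alpha N/\binom Nk$. Here $k\ge2$ and the clause density $\alpha$ are fixed. "With high probability" means with probability tending to 1 as $N\to\infty$.

## III. $k$-QSAT

### A. Geometrization theorem

The idea is to compare a random instance with an optimal one. We give a common phase to the part of each clause that points along the optimal clause. The ensemble cannot distinguish between the values of this phase, yet only boundedly many values can produce extra ground states.

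**Geometrization Theorem.** *For every hypergraph $G$, a random instance has $D(\phi)=D_G$ with probability 1.*

*Proof.* Fix an instance $\psi$ with $D(\psi)=D_G$, and split each random clause as

$$\phi_m=\xi_m+\chi_m,\qquad \xi_m=\langle\psi_m|\phi_m\rangle\,\psi_m .$$

Almost surely no $\phi_m$ is orthogonal to $\psi_m$, so that $K=\ker A_\xi$ equals $\ker A_\psi$ and has dimension $D_G$. For $|z|=1$ put $\phi^z=\chi+\bar z\,\xi$. Each $\phi^z_m$ is the image of $\phi_m$ under a unitary that depends only on $\psi_m$ and $z$. Hence $\phi^z$ has the same distribution as $\phi$.

Since $A_\xi$ is injective on $K^\perp$, there is a linear map $L$ with $LA_\xi v=v$ for all $v\in K^\perp$. If $D(\phi^z)>D_G$, then by counting dimensions $\ker A_{\phi^z}$ contains a nonzero $v\in K^\perp$, and

$$0=LA_{\phi^z}v=L(A_\chi+zA_\xi)v=LA_\chi v+zv .$$

Thus $-z$ is an eigenvalue of the $2^N\times2^N$ matrix $LA_\chi$, which does not depend on $z$. Almost surely, then, at most $2^N$ phases $z$ have $D(\phi^z)>D_G$.

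Now fix any $q$ distinct phases and take the expected number of them with $D(\phi^z)>D_G$. This gives

$$q\,\Pr[D(\phi)>D_G]\le 2^N .$$

Since $q$ is arbitrary, the probability is zero. ∎

Note that no determinant is hidden in the count of eigenvalues, since eigenvectors with distinct eigenvalues are linearly independent.

The proof also needs less than the full ensemble. It applies to any joint distribution of clauses for which, relative to some optimal $\psi$, the overlaps $\langle\psi_m|\phi_m\rangle$ are almost surely nonzero and the rotations $\phi\mapsto\phi^z$ are symmetries. The clauses need not be independent or have a density. With $2^N$ replaced by the total dimension, the same words cover qudits and edges of unequal sizes.

### B. Projectors of higher rank

In $(k,r)$-QSAT each edge carries a projector of rank $r$, where $1\le r\le 2^k$. As in Ref. [6], we view such a projector as a stack of rank-one clauses. Let $G^{(r)}$ be the hypergraph $G$ with each edge listed $r$ times.

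**Corollary 1.** *Independent Haar random projectors of rank $r$ on $G$ have degeneracy $D_{G^{(r)}}$ with probability 1. No choice of rank-$r$ projectors has smaller degeneracy.*

*Proof.* A stack of clauses on one edge annihilates the same states as the projector onto their span. Any rank-$r$ instance thus gives an instance on $G^{(r)}$ with the same kernel, which proves the second claim.

In a random instance on $G^{(r)}$, each vector of a stack almost surely avoids the span of the preceding ones. The span of the stack therefore has dimension $r$. Its distribution is unitarily invariant, so it is Haar distributed. The first claim now follows from the theorem. ∎

### C. The UNSAT phase

Ref. [3] proves the following bound by an induction on clauses, and Ref. [5] gives a shorter induction using an averaged projector. No induction is needed if we combine the comparison with classical clauses from Ref. [3] with the familiar first moment count for classical SAT.

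**Corollary 2 (weak UNSAT bound).** *On any hypergraph with $M$ edges, independent Haar random projectors of rank $r$ almost surely have degeneracy at most $2^N(1-r/2^k)^M$.*

*Proof.* On each edge, independently, forbid a uniformly chosen set of $r$ of the $2^k$ bit strings. This defines diagonal projectors of rank $r$, whose degeneracy is the number of surviving assignments. Each assignment survives with probability $(1-r/2^k)^M$. Some choice therefore has degeneracy at most $2^N(1-r/2^k)^M$, and Corollary 1 applies. ∎

In the random hypergraph, $M/N\to\alpha$ in probability. For $r<2^k$ and

$$\alpha>-1/\log_2(1-r/2^k),$$

the bound is below 1 with high probability, and the instance is then UNSAT.

### D. The SAT phase

For completeness we recall the argument of Ref. [3] at low density, for clauses of rank one. Repeatedly delete an edge containing a qubit that lies in no other remaining edge. The edges left at the end form the *hypercore*.

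**Lemma 3.** *If the clauses of a rank-one instance on the hypercore are satisfied by a product state, then so is the whole instance.*

*Proof.* Start from that product state, with arbitrary states on the other qubits, and restore the deleted edges in reverse order. Each restored edge has a qubit that belongs to no edge already present. With the other qubits held fixed, the new clause is one homogeneous linear equation for that qubit's state in $\mathbb C^2$. Replace the state by a nonzero solution. The earlier clauses remain satisfied. ∎

Molloy [11] showed that for $k\ge3$ the hypercore is empty with high probability when

$$\alpha<\alpha_{\rm hc}(k)=\min_{x>0}\frac{x}{k(1-e^{-x})^{k-1}} .$$

Rank-one $k$-QSAT is therefore SAT with high probability in this range. For $k=3$ we recover a SAT phase below $\alpha\approx0.818$ and an UNSAT phase above $\alpha\approx5.191$. Later work improves these bounds [5, 6, 8, 12].

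## IV. 2-QSAT

For $k=2$ and rank one, the degeneracy is known exactly [3, 5]. We follow those papers in using Bravyi's local changes of basis [1] to turn a spanning tree into a ferromagnet, and Ref. [5] in using a test instance for an upper bound. One recurrence then handles every number of loops.

**Theorem 4.** *Let $G$ be a connected graph on $n$ qubits without repeated edges, having $n-1+\ell$ edges. Then $D_G=n+1$ if $\ell=0$, $D_G=2$ if $\ell=1$, and $D_G=0$ if $\ell\ge2$.*

*Proof.* Regard the bra of each clause as a bilinear form on its two qubits. In a random instance these forms are almost surely nondegenerate, since the two rows of each coefficient matrix are almost surely independent.

Fix a rooted spanning tree and a basis for the root. Moving outward, choose a basis for each child, not necessarily orthogonal, in which the form on the edge to its parent is $\langle01|-\langle10|$. In the resulting product basis, a tree clause says that the amplitudes of a state are symmetric under exchange of its two bits. These exchanges generate all permutations. The states satisfying the tree are thus those whose amplitude $c_w$ depends only on the Hamming weight $w\in\{0,\dots,n\}$. On such states, a further clause with coefficients $b_{ij}$ imposes the $n-1$ equations

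$$b_{00}\,c_w+(b_{01}+b_{10})\,c_{w+1}+b_{11}\,c_{w+2}=0,\qquad 0\le w\le n-2 .$$

By geometrization, $D_G=n+1$ for $\ell=0$ and $D_G\ge2$ for $\ell=1$.

For the upper bounds, work in the computational basis and put singlets on the tree. Forbidding $|00\rangle$ on one extra edge forces $c_0=\dots=c_{n-2}=0$, which leaves dimension 2. Forbidding $|11\rangle$ on a second extra edge forces $c_2=\dots=c_n=0$. This leaves nothing, because a graph with a loop and no repeated edges has $n\ge3$. ∎

Degeneracies multiply over connected components. A random instance is therefore almost surely SAT if no component has two independent loops, and almost surely UNSAT otherwise. By the results of Erdős and Rényi [13], with high probability there is no such component for $\alpha<1/2$ and there is one for $\alpha>1/2$. The transition lies at $\alpha=1/2$.

## V. Conclusions and Outlook

Geometrization follows from a single $U(1)$ symmetry of the ensemble. Along each orbit of this symmetry, almost surely, the instances with extra ground states are labeled by eigenvalues of one matrix. They are too few to carry any probability.

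The argument concerns exact zero modes only. It gives no lower bound on the ground state energy of UNSAT instances, and so does not address the promise gap discussed in Ref. [3]. Nor does it supply a combinatorial formula for $D_G$ when $k\ge3$. It would be interesting to know whether quantitative information about the matrix $LA_\chi$, for a well-chosen reference instance, can control the low-lying spectrum as well.
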